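# The price of a fixed stage order for multistage jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

When jobs consist of stages served in a fixed sequence, the Gittins index policy minimizes the expected holding costs of a preemptive single-server queue. Permuting the stages leaves the total service time unchanged, but it can change the index by an arbitrarily large factor. We ask how much it can change the optimal cost. We assume that the stages have independent service times with densities and finite means (finite second moments when there are arrivals). The worst case, over any number of stages, is then a factor of $2$ in a stable M/G/1 queue and a factor of $3/2$ without arrivals.

More generally, we compare the Gittins index policy for an arbitrary fixed order with any nonanticipating, nonidling, regenerative policy that chooses stages dynamically and keeps at most $w$ stages of each job in progress. In the M/G/1 queue, the worst-case cost ratio is exactly $w+1$. Without arrivals, it is exactly $1/E[\min\{D_w,D_w'\}]$, where $D_0=1$, $D_w$ is distributed as $U(1+D_{w-1})$ with an independent uniform $U$, and $D_w'$ is an independent copy of $D_w$. This ratio increases with $w$ to a constant, approximately $1.638$, that is determined by the Dickman distribution.

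## 1 Introduction

We study two versions of the preemptive single-server scheduling problem. In the *open* version, jobs of $K$ classes arrive in independent Poisson streams with rates $\lambda_k$, and the cost of a policy $\pi$ is
$$H^\pi=\sum_{k=1}^K h_k E[N_k^\pi],$$
where $h_k>0$ is a weight and $N_k^\pi$ is the steady-state number of class-$k$ jobs. In the *closed* version, $K$ jobs are present at time $0$, no others arrive, and
$$H^\pi=\sum_{k=1}^K h_k E[C_k^\pi],$$
where $C_k^\pi$ is the completion time of job $k$. If the only decision is which job to serve, both versions are solved by the Gittins index policy [5, 12].

### 1.1 Multistage jobs

A *sequential multistage job* passes through a fixed sequence of stages with independent service times, and the scheduler sees when each stage ends. Scully et al. [13] showed that the single-job profit (SJP) function of such a job is the composition of the SJP functions of its stages. Aalto [1] gave a recursion for the index itself. For a two-stage job of unit weight with attained service $a$ in its first stage, it reads
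$$G(1,a)=\sup_{\Delta\ge0}\frac{P\{S_2\le\Delta\}}{1/G_1(a)+E[\min\{S_2,\Delta\}]},$$
where $G_1$ is the index of the first stage alone. The recursion was proved in [1] for monotone hazard rates and in [2] for general sequential jobs.

The formula is far from symmetric in the two stages. Let stage A be negligibly short with probability $p$ and extremely long otherwise, and let stage B be exponential with mean $1$. A new job AB has index close to $1$, whereas a new job BA has index close to $p$. The two jobs bring the same work, which suggests the following question:

- By how much can the optimal holding cost change when the stages are reordered, or when the scheduler may choose their order as it goes?

### 1.2 Contribution and structure of the paper

We say that a policy has *width* $w$ if each job always has at most $w$ stages that are started but unfinished. Width $1$ allows any dynamic reordering, and a width equal to the number of stages allows free interleaving.

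We determine the supremum of the ratio between the optimal cost for an arbitrary fixed order and the cost of a policy of width $w$. The assumptions are those of Section 2: independent stages with densities and finite means, nonidling nonanticipating policies, and, in the open version, finite second moments, stability and regeneration.

| Width | Closed version | Open version |
|---|---|---|
| $1$ | $3/2$ | $2$ |
| $2$ | $108/(64+3\ln 3)\approx1.605$ | $3$ |
| $w$ | $1/E[\min\{D_w,D_w'\}]$ | $w+1$ |
| unrestricted | $1/E[\min\{D_\infty,D_\infty'\}]\approx1.638$ | $J$, for jobs with at most $J$ stages |

Here $D_\infty$ has the Dickman distribution. The bounds hold for all weights and all loads. They are approached by identical jobs whose stages have decreasing hazard rates (DHR).

Section 2 formulates the problem. Section 3 reduces the comparison of policies to inequalities for a single job. These are proved in Section 4 for the open version and in Section 5 for the closed version. Section 6 treats two special cases, and Section 7 concludes. The two longer proofs and the extremal examples are in Appendices A–C.

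### 1.3 Related work

Scully et al. [13, Sect. 6.1] recommend, as a rough guideline, placing the more variable stages first. Jobs whose tasks may be interleaved were studied in [10], where the optimal policy is found for a special class of instances. In the closed version, weighted round robin is within a factor $2$ of the clairvoyant optimum [6, 8], which bounds every entry of the closed column by $2$. For the open version, we know of no earlier published bound that is independent of the load.

A job with a choice of stages is a bandit superprocess. The method of Section 3 combines Whittle's bound for superprocesses [15, 3] with a quadratic cost function of the kind used in [16, 13]. The cost formula for sequential jobs in Appendix A is essentially known [13, Thm. 5.1], and we derive it only to keep the paper self-contained.

The variables $Z$ below are the surrogate costs of [14, 4], and the rescaling by $\kappa$ in Section 3 is a form of the local approximation of Scully and Doval [11]. Chawla et al. [4] prove that committing to an inspection order costs at most a factor $2$ in an additive Pandora's box problem. That model has neither preemption within a component nor arrivals.

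What is new here are the single-job inequalities of Sections 4 and 5 and the exact constants they give.

## 2 Scheduling problem with a free order of stages

A job has stages $1,\dots,J$ and leaves when all of them are completed. The number of stages and their distributions may depend on $k$, which we omit when considering one job. The following assumptions hold throughout.

- The service times $S_j$ are independent of each other, of other jobs and of the arrivals. Each has a density, a tail $\bar F_j$, a hazard rate $\mu_j$ and a finite mean $m_j$.
- In the open version, $E[S_j^2]<\infty$ and the load $\rho$ is less than $1$.

A stage is *pending* until the policy starts it, and then *active* until it is completed. A policy divides the unit service rate among the active stages, with preemption and sharing allowed. Policies are nonanticipating and nonidling. In the open version they are also regenerative, meaning that they start afresh in each busy period.

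The state $x$ of a job consists of its set $\mathcal A$ of active stages, their attained services $a_j$, and its set $\mathcal P$ of pending stages. We write $x_0$ for the state of a new job, $x^{-j}$ for the state after the active stage $j$ completes, and $m(x)$ for the mean remaining service time. At time $t$ the job is in state $X(t)$, stage $j$ is served at rate $u_j(t)$, and $u(t)=\sum_j u_j(t)$.

**Definition 1.** The family $\Pi_w$ consists of the policies under which $|\mathcal A|\le w$ for every job at all times. The family $\Pi_{\rm seq}\subset\Pi_1$ consists of those that start stage $j+1$ only when stage $j$ is completed. We put $H^{\rm seq}=\inf_{\pi\in\Pi_{\rm seq}}H^\pi$.

Thus $H^{\rm seq}$ is the cost of the Gittins index policy for sequential jobs. The numbering of the stages is arbitrary, so our results apply to every fixed order.

Let $H_0$ be the cost that jobs incur through their own service. It equals $\sum_k h_k\lambda_k m_k(x_0)$ in the open version and $\sum_k h_k m_k(x_0)$ in the closed version. We bound ratios of the *waiting costs* $H^\pi-H_0$, which implies the same bounds for the total costs.

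## 3 Potential function approach to the scheduling problem

For $r\ge0$ and $\bar F_j(a)>0$, the SJP function of stage $j$ is
$$V_j(r;a)=\sup_{0\le\Delta\le\infty}\Big(rP\{S_j-a\le\Delta\mid S_j>a\}-E[\min\{S_j-a,\Delta\}\mid S_j>a]\Big).$$
We mostly use $g_j(r;a)=r-V_j(r;a)$. With $\Lambda_r(b)=\int_0^b\bar F_j+r\bar F_j(b)$, which is continuous on $[0,\infty]$,
$$\bar F_j(a)g_j(r;a)=\min_{b\in[a,\infty]}\Lambda_r(b)-\int_0^a\bar F_j. \tag{1}$$

**Lemma 1.**

(i) There is a random variable $Z_j(a)>0$ with mean $E[S_j-a\mid S_j>a]$ such that $g_j(r;a)=E[\min\{r,Z_j(a)\}]$.

(ii) For $a<b$,
$$0\le \bar F_j(a)g_j(r;a)-\bar F_j(b)g_j(r;b)\le\int_a^b\bar F_j,$$
with equality on the right if $g_j(r;\cdot)<r$ on $[a,b)$.

**Proof.** (i) Let $R$ be the remaining service time. Then $g_j(r;a)=\min_\Delta(E[\min\{R,\Delta\}]+rP\{R>\Delta\})$ is concave and nondecreasing in $r$. For every $\delta>0$,
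$$\min\{rP\{R>\delta\},\,E[\min\{R,\delta\}]\}\le g_j(r;a)\le\min\{r,E[R]\}.$$
So its slope at $0$ is $1$ and its limit at infinity is $E[R]$. Let $P\{Z_j(a)>r\}$ be its right derivative.

(ii) If $c$ attains the minimum in (1) for $a$, using $\max\{b,c\}$ for $b$ gives the left inequality. The right one holds because the minimum is nondecreasing in $a$. If $g_j(r;\cdot)<r$ on $[a,b)$, no point of $[a,b)$ attains the minimum, so the minima for $a$ and $b$ agree. $\square$

For a function $\Psi$ of the state and an active stage $j$, let $\Psi^{-j}$ be the value after $j$ completes, and define
$$\mathcal L_j\Psi=\frac{\partial\Psi}{\partial a_j}-\mu_j(a_j)(\Psi-\Psi^{-j})=\frac1{\bar F_j(a_j)}\frac{\partial}{\partial a_j}\big[\bar F_j(a_j)(\Psi-\Psi^{-j})\big].$$
Inequalities for $\mathcal L_j\Psi$ are meant for almost every $a_j$, with the other variables fixed. If we set $g_j=0$ for a completed stage, Lemma 1(ii) gives $\mathcal L_jg_j\ge-1$.

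We use Dynkin's formula in the following form. Suppose that $\Psi$ is continuous in the attained services, is locally absolutely continuous in each of them, and does not decrease when a stage is started. If $\mathcal L_j\Psi\ge-R_j$ with $R_j$ continuous, then, apart from jumps caused by arrivals,
$$\Psi(t)+\int_0^t\sum_j u_jR_j\,ds\quad\text{is a local submartingale.} \tag{2}$$
Indeed, approximating the path of attained services by staircase paths gives $d\Psi\ge\sum_j[\mu_j(\Psi-\Psi^{-j})-R_j]u_j\,dt$ between jumps. The terms containing $\mu_j$ compensate the jumps at stage completions.

Now consider a sequential job. Given $r$, put $v_J=r$ and $v_{j-1}=V_j(v_j;0)$. For a state $x$ with current stage $j$, define
$$y^{\rm seq}(r;x)=r-V_j(v_j;a_j)=r-v_j+g_j(v_j;a_j). \tag{3}$$
By the composition law of [13], $r-y^{\rm seq}$ is the SJP function of the job.

Since the $V_j$ are convex and nondecreasing, Lemma 1(i) shows that $y^{\rm seq}(\cdot\,;x)$ is concave and nondecreasing, with slope $1$ at $0$ and limit $m(x)$. In particular,
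$$y^{\rm seq}(r;x_0)=\sum_j g_j(v_j;0)=E[\min\{r,Z^{\rm seq}\}] \tag{4}$$
for some $Z^{\rm seq}$ with mean $m(x_0)$. Under every sequential policy,
$$E\int y^{\rm seq}(r;X(t))\,u(t)\,dt=\sum_j\int_0^\infty\bar F_j(a)\big(r-V_j(v_j;a)\big)\,da=:B^{\rm seq}(r).$$

For policies of width $w$, the role of $y^{\rm seq}$ is played by the following functions.

**Definition 2.** A function $y(r;x)$, defined for $r\ge0$ and states with $|\mathcal A|\le w$, is *$\kappa$-admissible* if:

- **(A1)** it is concave and nondecreasing in $r$, and $0\le y(r;x)\le\min\{\kappa r,m(x)\}$;
- **(A2)** it does not decrease when a stage is started;
- **(A3)** for each active $j$, we have $y(r;x)=y(r;x^{-j})+\int_{[0,\infty]}g_j(s;a_j)\,\alpha(ds)$, where the measure $\alpha$ has mass at most $1$ and does not depend on $a_j$.

**Theorem 1.** Let $\pi\in\Pi_w$, and let $y_k$ be $\kappa$-admissible for each $k$.

(i) *Closed version.* Suppose that $y_k(r;x_0)\ge E[\min\{r,T_k\}]$ for all $r$, where $T_k\ge0$. Then, with independent variables for different jobs,
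$$\kappa(H^\pi-H_0)\ge\sum_{k<k'}E[\min\{h_{k'}T_k,\,h_kT_{k'}\}],$$
$$H^{\rm seq}-H_0\le\sum_{k<k'}E[\min\{h_{k'}Z_k^{\rm seq},\,h_kZ_{k'}^{\rm seq}\}].$$

(ii) *Open version.* Suppose that $y_k(r;x_0)\ge y_k^{\rm seq}(r;x_0)$ for all $r$ and $k$. Suppose also that, under $\pi$ and given the history at its arrival, every class-$k$ job satisfies $E\int y_k(r;X(t))u(t)\,dt\ge B_k^{\rm seq}(r)$ for all $r$. Then
$$H^{\rm seq}-H_0\le\kappa(H^\pi-H_0).$$

**Proof.** See Appendix A. $\square$

## 4 The open version

To apply Theorem 1(ii), we need a bound on $B^{\rm seq}$ that is independent of the order of the stages, together with an admissible function that reaches this bound under every policy. Three lemmas provide these. Define
$$B_j(r)=\int_0^\infty\bar F_j(a)g_j(r;a)\,da,\qquad I_j(r)=\int_0^\infty\bar F_j(a)V_j(r;a)\,da=m_jr-B_j(r).$$

**Lemma 2.** For $0\le v\le r$, we have $I_j(r)-I_j(v)\le\int_v^r g_j(s;0)\,ds$.

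**Proof.** Fix $s>0$, and let $b(a)$ be the smallest minimizer of $\Lambda_s$ on $[a,\infty]$. We have $\bar F_j(a)V_j(s;a)=\max_{b\ge a}(\Lambda_s(a)-\Lambda_s(b))$, which is a maximum of affine functions of $s$. Hence $I_j$ is convex, and it has at $s$ the subgradient
$$\int_0^\infty\big(\bar F_j(a)-\bar F_j(b(a))\big)\,da.$$

The set $\{a>b(0):b(a)>a\}$ is open, so it is a union of disjoint intervals $(\alpha,\beta)$. On each of them $b(a)=\beta$, and by continuity $\Lambda_s(\beta)\le\Lambda_s(\alpha)$. Equivalently,
$$\int_\alpha^\beta\bar F_j\le s\big(\bar F_j(\alpha)-\bar F_j(\beta)\big).$$
Summing over the intervals, the subgradient is at most $\int_0^{b(0)}\bar F_j+s\bar F_j(b(0))=g_j(s;0)$. $\square$

Fix $r$ and write $\gamma_j=g_j(r;0)$. For a set $\mathcal P$ of stages, put
$$\gamma_{\mathcal P}=\sum_{j\in\mathcal P}\gamma_j,\qquad \Phi(\mathcal P)=\phi(\gamma_{\mathcal P})-\sum_{j\in\mathcal P}\phi(\gamma_j),\qquad\text{where }\phi(s)=\int_0^s\min\{r,t\}\,dt.$$
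Note that $\min\{r,t+\gamma_j\}-\min\{r,t\}=\min\{(r-t)^+,\gamma_j\}$. Integrating this over $t\in[0,\gamma_{\mathcal P}]$ gives, for $j\notin\mathcal P$,
$$\Phi(\mathcal P\cup\{j\})-\Phi(\mathcal P)=\int_{(r-\gamma_{\mathcal P})^+}^r\min\{s,\gamma_j\}\,ds\le\gamma_j\min\{r,\gamma_{\mathcal P}\}. \tag{5}$$

**Lemma 3.** $B^{\rm seq}(r)\le\sum_jB_j(r)+\Phi(\{1,\dots,J\})$.

**Proof.** By definition,
$$B^{\rm seq}(r)=\sum_j\big(m_jr-I_j(v_j)\big)=\sum_jB_j(r)+\sum_j\big(I_j(r)-I_j(v_j)\big).$$
Let $\mathcal P_j=\{j+1,\dots,J\}$. Then $v_j=r-\sum_{i>j}g_i(v_i;0)\ge(r-\gamma_{\mathcal P_j})^+$. Also $g_j(s;0)\le\min\{s,\gamma_j\}$ for $s\le r$. By Lemma 2 and (5),
$$I_j(r)-I_j(v_j)\le\Phi(\mathcal P_{j-1})-\Phi(\mathcal P_j),$$
and the sum over $j$ telescopes. $\square$

**Lemma 4.** The function
$$y(r;x)=\sum_{j\in\mathcal A}g_j(r;a_j)+\min\{r,\gamma_{\mathcal P}\}$$
is $\min\{w+1,J\}$-admissible and satisfies both hypotheses of Theorem 1(ii) for every $\pi\in\Pi_w$.

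**Proof.** There are at most $\min\{w+1,J\}$ nonzero terms. Each is concave and nondecreasing in $r$, and is bounded both by $r$ and by the mean remaining time of the stages it involves. This gives (A1). Property (A2) follows from the subadditivity of $\min\{r,\cdot\}$, and (A3) holds with a unit mass at $r$. By (4), $y^{\rm seq}(r;x_0)\le\min\{r,\sum_j\gamma_j\}=y(r;x_0)$.

For the integral condition, abbreviate $g_j=g_j(r;a_j)$ and consider the bounded function
$$\Theta(x)=\sum_{i,j\in\mathcal A,\ i<j}g_ig_j+\min\{r,\gamma_{\mathcal P}\}\sum_{j\in\mathcal A}g_j+\Phi(\mathcal P).$$
Since $\mathcal L_jg_j\ge-1$, we have $\mathcal L_j\Theta\ge-(y-g_j)$. If $j\in\mathcal P$ is started and $\mathcal P'=\mathcal P\setminus\{j\}$, then $\Theta$ changes by
$$\big[\gamma_j+\min\{r,\gamma_{\mathcal P'}\}-\min\{r,\gamma_{\mathcal P}\}\big]\sum_{i\in\mathcal A}g_i+\big[\gamma_j\min\{r,\gamma_{\mathcal P'}\}-\Phi(\mathcal P)+\Phi(\mathcal P')\big].$$
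The first bracket is nonnegative by subadditivity, and the second by (5).

The function $\Theta$ starts at $\Phi(\{1,\dots,J\})$ and ends at $0$. So (2) gives
$$E\int\sum_j(y-g_j)u_j\,dt\ge\Phi(\{1,\dots,J\}).$$
Moreover, $E\int g_ju_j\,dt=E\int_0^{S_j}g_j(r;a)\,da=B_j(r)$. Adding these and using Lemma 3, we get $E\int yu\,dt\ge B^{\rm seq}(r)$. $\square$

**Theorem 2.** (Open version) Under the assumptions of Section 2, suppose that every job has at most $J$ stages. Then, for every $\pi\in\Pi_w$,
$$H^{\rm seq}-H_0\le\min\{w+1,J\}\,(H^\pi-H_0).$$
The supremum of $H^{\rm seq}/H^\pi$ over all such systems and all $\pi\in\Pi_w$ equals $\min\{w+1,J\}$, even for one class with DHR stages.

**Proof.** The inequality follows from Theorem 1(ii) and Lemma 4. Appendix C.1 gives the matching example. $\square$

## 5 The closed version

In the closed version we use an admissible function with $\kappa=1$, built from an auxiliary game.

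A player holds a vector $\mathbf z\in[0,\infty)^w$, whose sum is $|\mathbf z|$. She faces a finite family $\mathcal P$ of *boxes*, which are independent nonnegative random variables with finite total mean $m_{\mathcal P}$. She opens boxes one at a time and keeps the $w$ largest numbers she has had. When she stops, she receives $(|\mathbf z|+m_{\mathcal P}-r)^+$, where $\mathcal P$ now denotes the unopened boxes.

Let $\mathbf z\oplus t$ be obtained from $\mathbf z$ by replacing its smallest entry $z_{\min}$ with $\max\{z_{\min},t\}$. The value of the game satisfies
$$W(r;\mathbf z,\mathcal P)=\max\Big\{(|\mathbf z|+m_{\mathcal P}-r)^+,\ \max_{Z\in\mathcal P}E\big[W(r;\mathbf z\oplus Z,\mathcal P\setminus\{Z\})\big]\Big\}. \tag{6}$$

The next two properties hold for the payoff of each fixed strategy, and hence for $W$.

- **(W1)** $W$ is convex in $(r,\mathbf z)$, nonincreasing in $r\in\mathbb R$, and symmetric and nondecreasing in $\mathbf z$.
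- **(W2)** Raising an entry of $\mathbf z$ by $t$ gains no more than lowering $r$ by $t$, and the latter gains at most $t$.

Furthermore, $|\mathbf z|+m_{\mathcal P}$ is a supermartingale during play, so $W(0;\mathbf z,\mathcal P)=|\mathbf z|+m_{\mathcal P}$.

For a job in state $x$, let the boxes be $Z_j(0)$ for $j\in\mathcal P$. Let $\mathbf Z$ consist of independent variables $Z_j(a_j)$ for $j\in\mathcal A$, padded with zeros. Define
$$y(r;x)=m(x)-E[W(r;\mathbf Z,\mathcal P)]. \tag{7}$$

**Lemma 5.** The function (7) is $1$-admissible.

**Proof.** We have $E[|\mathbf Z|]+m_{\mathcal P}=m(x)$. Thus (A1) follows from (W1), the value of $W$ at $r=0$, and the option of stopping in (6).

A stage can be started only when $\mathbf Z$ has a zero entry. The new vector is then $\mathbf Z\oplus Z_j(0)$, so (A2) follows from (6).

For (A3), let $W_t$ be $W(r;\mathbf Z,\mathcal P)$ with the entry of stage $j$ set to $t$. By (W1) and (W2), the function $\psi(t)=t-E[W_t-W_0]$ is concave, with $\psi(0)=0$ and slopes in $[0,1]$. Hence $\psi(t)=\int_{[0,\infty]}\min\{s,t\}\,\alpha(ds)$ for a measure of mass at most $1$. Therefore
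$$y(r;x)-y(r;x^{-j})=E[\psi(Z_j(a_j))]=\int g_j(s;a_j)\,\alpha(ds).\qquad\square$$

Let $U_0=1$, and let the ratios $U_i/U_{i-1}$ be independent and uniform on $(0,1)$. For a nonnegative function $Q$ on $(0,1)$, define
$$T_w(Q)=\sum_{i=1}^wU_iQ(U_i)+\int_0^{U_w}Q(u)\,du.$$
In particular, put
$$D_w=T_w(1)=U_1+\dots+U_w+U_w,\qquad c_w=\frac1{E[\min\{D_w,D_w'\}]},$$
where $D_w'$ is an independent copy. Then $D_0=1$ and $E[D_w]=1$. Also, $D_w$ is distributed as $U(1+D_{w-1})$ with an independent uniform $U$.

**Lemma 6.** If $Q$ is the quantile function of $Z^{\rm seq}$, then the function (7) satisfies $y(r;x_0)\ge E[\min\{r,T_w(Q)\}]$ for all $r\ge0$.

**Proof.** See Appendix B. $\square$

Since $T_w$ is linear in $Q$, it suffices to understand it on step functions. For $s\in[0,1]$, write $T_w^s=T_w(1_{(s,1)})$.

**Lemma 7.** For every continuous convex $\psi$,
$$E[\psi(T_w^s)]\le s\psi(0)+(1-s)E[\psi(D_w)].$$

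**Proof.** We may assume that $0<s<1$, and we use induction on $w$. For $w=0$ we have $T_0^s=1-s$, and the claim is the convexity of $\psi$.

Let $w\ge1$. Given $U_1=u$, the variable $T_w^s$ is $0$ if $u\le s$, and is otherwise distributed as $u(1+T_{w-1}^{s/u})$. Put $\chi(u)=E[\psi(u(1+D_{w-1}))]$. This function is convex, $\int_0^1\chi=E[\psi(D_w)]$, and $\psi(u)\le\chi(u/2)$ by Jensen's inequality. The induction hypothesis gives
$$E[\psi(T_w^s)]-s\psi(0)\le\int_s^1\Big[\frac su\,\chi(u/2)+\Big(1-\frac su\Big)\chi(u)\Big]du=\int_0^1\chi(v)\zeta(v)\,dv,$$
where
$$\zeta(v)=\frac sv\,1_{(s/2,\,1/2)}(v)+\Big(1-\frac sv\Big)1_{(s,1)}(v).$$

Direct integration gives $\int\zeta=1-s$ and $\int v\zeta(v)\,dv=(1-s)/2$. So $\zeta-(1-s)$ integrates every affine function to zero. Moreover, $\zeta\ge1$ on $(s/2,1/2)$ and $\zeta\le1-s$ elsewhere.

Subtract from $\chi$ the affine function that agrees with it at $s/2$ and $1/2$. The difference is nonpositive between these points and nonnegative elsewhere. Hence $\int\chi\,(\zeta-(1-s))\le0$, which proves the claim. $\square$

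**Theorem 3.** (Closed version) Under the assumptions of Section 2, for every $\pi\in\Pi_w$,
$$H^{\rm seq}-H_0\le c_w\,(H^\pi-H_0).$$
The supremum of $H^{\rm seq}/H^\pi$ over all systems, with any number of jobs and stages, and all $\pi\in\Pi_w$ equals $c_w$, even for identical jobs with DHR stages.

**Proof.** Apply Theorem 1(i) with Lemmas 5 and 6, taking independent $T_k=T_w(Q_k)$. Fix $k<k'$, and put
$$s(t)=P\{h_{k'}Z_k^{\rm seq}\le t\},\qquad s'(t)=P\{h_kZ_{k'}^{\rm seq}\le t\}.$$
Then $h_{k'}Q_k=\int_0^\infty1_{(s(t),1)}\,dt$, so $h_{k'}T_k=\int_0^\infty T_w^{s(t)}\,dt$. Likewise $h_kT_{k'}=\int_0^\infty\tilde T_w^{s'(t)}\,dt$, where the tilde denotes an independent copy.

A minimum of two integrals is at least the integral of the minimum. The minimum is also concave in each argument, so Lemma 7 can be applied once to each. Thus
$$\begin{aligned}
E[\min\{h_{k'}T_k,h_kT_{k'}\}]&\ge\int_0^\infty E\big[\min\{T_w^{s(t)},\tilde T_w^{s'(t)}\}\big]\,dt\\
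&\ge\frac1{c_w}\int_0^\infty(1-s(t))(1-s'(t))\,dt\\
&=\frac1{c_w}E[\min\{h_{k'}Z_k^{\rm seq},h_kZ_{k'}^{\rm seq}\}].
\end{aligned}$$
Summing over all pairs proves the inequality. Appendix C.2 gives the matching example. $\square$

## 6 Special cases

The assumptions of Section 2 remain in force.

### 6.1 Two fixed orders

Since $D_1$ is uniform on $(0,2)$, we have $c_1=3/2$. For $w=1$, both examples in Appendix C compare two fixed orders.

**Corollary 1.** Permuting the stages of sequential jobs changes the cost of the Gittins index policy by a factor of at most $2$ in the open version and at most $3/2$ in the closed version. Neither constant can be lowered. In the open version, the factor $2$ is approached by exchanging one exponential stage and one DHR stage.

### 6.2 Interleaved stages

Since $D_2$ is the product of independent uniform variables on $(0,1)$ and $(1,3)$, integration gives $1/c_2=16/27+(\ln3)/36$.

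The sequence $(D_w)$ is a martingale. It converges in $L^1$ to $D_\infty=\sum_{i\ge1}U_i$, which has the Dickman distribution [9]. Hence $c_w$ increases to
$$c_\infty=\Big(\int_0^\infty P\{D_\infty>t\}^2\,dt\Big)^{-1},$$
which is numerically about $1.638$. Precedence constraints between the stages of a job only restrict the competing policy, so our bounds also cover the multitask jobs of [10].

**Corollary 2.** Suppose that the stages of each job may be interleaved, subject to arbitrary precedence constraints within the job. Fix any order compatible with the constraints and use the Gittins index policy. The cost is then within a factor $c_\infty$ of the optimum in the closed version. In the open version it is within a factor $J$, if jobs have at most $J$ stages.

Neither constant can be lowered. By the last remark of Appendix C.1, the factor $J$ cannot be lowered even by choosing the best fixed order.

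## 7 Conclusions

The Gittins index of a sequential job can be arbitrarily sensitive to the order of its stages, but the optimal holding cost is not. We found the exact worst-case price of an arbitrary fixed order against policies of any given width. The two versions of the problem share the same index and still behave differently. With Poisson arrivals, each additional active stage raises the worst-case ratio by one. Without arrivals, reordering alone gives $3/2$, and unlimited interleaving raises this only to about $1.638$.

Our closed-version examples use many stages in a deliberately poor order. We have not determined the closed-version constant for a given number of stages, nor the price of the *best* fixed order in that version.

## Appendix A. Proof of Theorem 1

The proof has three parts.

**1° A bilinear form.** Consider bounded, concave, nondecreasing functions $y$ with $y(0)=0$ and $y'(0)<\infty$, where derivatives are taken from the right. The function $\hat y(r)=y(r)-ry'(r)$ is nondecreasing, with $0\le\hat y\le y$, and
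$$\int_s^\infty\hat y(r)\,r^{-2}\,dr=y(s)/s.$$

Let $Y(r)=\sum_k\lambda_ky_k^{\rm seq}(h_kr;x_0)$ in the open version and $Y=0$ in the closed version, where we also set $\rho=0$. Then $f=1/(1-\hat Y)$ is nondecreasing and at most $1/(1-\rho)$. Define the symmetric form
$$\langle y,z\rangle=\int_0^\infty\hat y(r)\hat z(r)f(r)\,\frac{dr}{r^2}.$$
By Fubini's theorem,
$$\langle y,z\rangle=\int y\,d\eta_z,\qquad\text{where }\eta_z(dr)=r^{-1}\,d(f\hat z)(r)\ge0.$$
The form is therefore monotone in each argument. Since $f=1+f\hat Y$, the total mass of $\eta_z$ is
$$\int_0^\infty f\hat z\,r^{-2}\,dr=z'(0)+\langle Y,z\rangle\le\frac{z'(0)}{1-\rho}. \tag{8}$$
If $z$ is linear on $[0,s]$, then $\eta_z$ is carried by $[s,\infty)$.

In the closed version $\eta_z=-dz'$, so $\langle y,z\rangle=\int y'z'$. For $y(r)=E[\min\{hr,T\}]$ and $z(r)=E[\min\{h'r,T'\}]$ with independent $T,T'$, this gives
$$\langle y,z\rangle=E[\min\{h'T,hT'\}]. \tag{9}$$

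**2° Lower bound for $\pi$.** Consider one busy period, of length $L$ and with $N$ jobs. Neither quantity depends on the policy, and our moment assumptions give $E[NL]<\infty$ and $E[N^2]<\infty$.

For a job $i$ of class $k$ in the system, write $h_i=h_k$ and $y_i(r)=y_k(h_ir;X_i(t))$, and let $u_i$ be its total service rate. Put
$$\Psi=\sum_{i<i'}\langle y_i,y_{i'}\rangle.$$
By Lemma 1(ii) and (A3), $y_i(r)$ is continuous in the attained services, uniformly in $r$. By (8), $\Psi$ and $\langle Y,y_i\rangle$ are then continuous too. For an active stage $j$ of job $i$, the same three facts show that $\bar F_j(\Psi-\Psi^{-j})$ is Lipschitz in $a_j$ and that
$$\mathcal L_j\Psi\ge-\sum_{i'\ne i}\big(\kappa h_{i'}+\langle Y,y_{i'}\rangle\big).$$

By (A2), starting a stage does not decrease $\Psi$. In the open version, arrivals raise $\Psi$ at an expected rate of at least $\sum_i\langle Y,y_i\rangle$, because $y_k(\cdot\,;x_0)\ge y_k^{\rm seq}(\cdot\,;x_0)$. Since $\sum_iu_i=1$, the total drift of $\Psi$ is at least
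$$\sum_iu_i\langle Y,y_i\rangle-\kappa\sum_ih_i(1-u_i).$$

By (A1) and (8), $\Psi(t)$ is at most a constant times $E[NL\mid\mathcal F_t]$, where $\mathcal F_t$ is the observed history. This gives the uniform integrability needed to remove the localization in (2). As $\Psi(L)=0$,
$$\kappa E\int_0^L\sum_ih_i(1-u_i)\,dt\ge\Psi(0)+E\int_0^L\sum_iu_i\langle Y,y_i\rangle\,dt. \tag{10}$$

In the closed version, (10) reads $\kappa(H^\pi-H_0)\ge\Psi(0)$. Monotonicity and (9) then give the first claim of (i).

In the open version $\Psi(0)=0$. Write $\langle Y,y_i\rangle=\int y_i\,d\eta_Y$, apply the hypothesis to each job, and divide by the mean length of a regeneration cycle. The result is
$$\kappa(H^\pi-H_0)\ge\sum_k\lambda_k\int B_k^{\rm seq}(h_kr)\,\eta_Y(dr). \tag{11}$$

**3° Upper bound for $H^{\rm seq}$.** Now build $y_i$ and $\Psi$ from $y^{\rm seq}$, so that $y_i'(0)=h_i$. Call $r_i=\max\{r:y_i(r)=h_ir\}$ the *rank* of job $i$. It is the reciprocal of the job's Gittins index.

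Fix $\varepsilon>0$ and use the following sequential policy. Choose a job $i$ of least rank and set $r^+=r_i+\varepsilon$. Serve it alone until $y_i(r^+)=h_ir^+$, or it departs, or a new job arrives. Then choose again. Call each such interval a *run*.

A run that ends in the first way raises the rank of the job by at least $\varepsilon$. The rank is at most $m(x)/h_i$, which is almost surely bounded along the path of each job. So a busy period contains finitely many runs.

Condition on the history at the start of a run. Let $\theta$ be the length of the run, and let $\mathcal E$ be the event that it ends with an arrival or a departure. We distinguish two ranges of $r$.

- If $r\ge r^+$, concavity gives $y_i(r)<h_ir$ throughout the run. By (3) and the equality case of Lemma 1(ii), $y_i(r)+t$ is a martingale during the run.
- If $r_i\le r<r^+$, the difference $y_i(r^+)-y_i(r)$ always lies in $[0,h_i(r^+-r)]$. Outside $\mathcal E$, it equals the upper endpoint at the end of the run.

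So, for every $r\ge r_i$, the increment $\Delta y_i(r)$ over the run satisfies
$$E[\Delta y_i(r)+\theta]\le h_i\varepsilon P\{\mathcal E\}.$$

Integrate this against $\sum_{i'\ne i}\eta_{y_{i'}}$. That measure is fixed during the run and is carried by $[r_i,\infty)$. By (8), its mass is $\sum_{i'\ne i}(h_{i'}+\langle Y,y_{i'}\rangle)$, which is at most a constant times $N$. Arrivals now raise $\Psi$ at an expected rate of exactly $\sum_{i'}\langle Y,y_{i'}\rangle$.

At most $2N$ runs end with an arrival or a departure. Summing over the runs and using $\Psi\ge0$, we obtain
$$E\int_0^L\sum_ih_i(1-u_i)\,dt\le\Psi(0)+E\int_0^L\sum_iu_i\langle Y,y_i\rangle\,dt+O(\varepsilon)E[N^2].$$
Let $\varepsilon\to0$. In the closed version, (4) and (9) give the second claim of (i). In the open version, $H^{\rm seq}-H_0$ is at most the right side of (11), which proves (ii). $\square$

## Appendix B. Proof of Lemma 6

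Fix $q\in(0,1)$ and put $p=1-q$. A *coin of size $\ell$* is a box that equals $\ell$ with probability $q$ (a success) and $0$ otherwise. We first solve the game for coins, and then reduce general boxes to coins.

**1° If all boxes are coins, some optimal strategy opens them in decreasing order of size.** We use induction on the number of coins. Let $b$ be the largest size. Suppose that stopping at once is not optimal, and that an optimal strategy first opens a coin of size $a<b$.

By the induction hypothesis, after either outcome the strategy stops or opens $b$. We may assume that it stops there only when the payoff is positive. There are three cases.

- *It opens $b$ after both outcomes.* The two openings can then be interchanged.
- *It stops after a failure.* By (W2), stopping is then also optimal after a success. The expected payoff is at most $|\mathbf z|+m_{\mathcal P}-r$, so stopping at once was optimal. This is a contradiction.
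- *It stops after a success and opens $b$ after a failure.* If $a\le z_{\min}$, the two outcomes lead to the same state, and the first case applies.

It remains to treat the third case with $a>z_{\min}$. Let $\mathcal P'$ be the other coins, put $c=|\mathbf z|-z_{\min}+m_{\mathcal P'}-r$, and write $W(\cdot)=W(r;\cdot\,,\mathcal P')$. The strategy earns
$$q(c+a+qb)+pq\,W(\mathbf z\oplus b)+p^2W(\mathbf z).$$
Exchanging the roles of $a$ and $b$ increases this by at least
$$pq\big[(b-a)-W(\mathbf z\oplus b)+W(\mathbf z\oplus a)\big],$$
which is nonnegative by (W2).

**2° Replacing the stages by coins.** Let $Q_j$ be the quantile function of $Z_j(0)$, and put
$$\Gamma_j(u)=\int_0^uQ_j,\qquad \ell_{j,i}=\frac{\Gamma_j(p^{i-1})-\Gamma_j(p^i)}q.$$
Fix $n$ and a stage $j$. For $i\le n$, define
$$z_i=\frac{\ell_{j,i}}{p^{i-1}},\qquad z_i^*=\ell_{j,i}+q\sum_{i<t\le n}\ell_{j,t},$$
and let $z_i=z_i^*=0$ for $i>n$. For $i\le n$, the number $z_i$ is the average of $Q_j$ over $(p^i,p^{i-1})$. Hence both $z_i$ and $\ell_{j,i}$ are nonincreasing in $i$.

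Let $P\{\tau=i\}=qp^{i-1}$. Under the natural coupling, $E|z_\tau-Z_j(0)|\to0$ as $q\to0$ and $p^n\to0$. By induction in (6), replacing the boxes $Z_j(0)$ by the corresponding variables $z_\tau$ changes $W$ by at most the sum of these distances.

For every $i\ge0$,
$$E[z_\tau;\tau>i]=q\sum_{i<t\le n}\ell_{j,t},\qquad E[z_\tau^*;\tau>i]=p^i\,q\sum_{i<t\le n}\ell_{j,t}.$$
Thus the two means agree, and $E[z^*_\tau-z_\tau;\tau\le i]\ge0$. For a convex Lipschitz function $\psi$, the sequence $\psi'(z_i)$ is nonincreasing. Summation by parts therefore gives
$$E[\psi(z_\tau^*)]-E[\psi(z_\tau)]\ge E[\psi'(z_\tau)(z_\tau^*-z_\tau)]\ge0. \tag{12}$$

Now replace each box $z_\tau$ by $n$ coins of sizes $\ell_{j,1},\dots,\ell_{j,n}$, which have the same total mean. We claim, by induction on the number of boxes, that this does not decrease $W$ for any $r$ and $\mathbf z$.

Instead of opening the box, the player opens its coins in order until the first success, and never opens the rest. Leaving coins unopened amounts to lowering $r$ by their mean. By the induction hypothesis and (W2), this is at least as good as opening a box $z_\tau^*$. By (12), that is at least as good as opening $z_\tau$, since $t\mapsto W(r;\mathbf z\oplus t,\cdot)$ is convex.

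**3° Comparison with the sequential job.** Put $\Gamma(u)=\int_0^uQ$ and $\ell_i=(\Gamma(p^{i-1})-\Gamma(p^i))/q$. As above, $\ell_i$ is nonincreasing.

For $v\ge0$ and $u_j\in[0,1]$,
$$V_j(v;0)=E[(v-Z_j(0))^+]\ge u_jv-\Gamma_j(u_j).$$
Applying this to each stage in turn gives
$$E[(r-Z^{\rm seq})^+]=v_0\ge r\prod_ju_j-\sum_j\Gamma_j(u_j).$$
Since $\Gamma(u)=\sup_{r\ge0}(ru-E[(r-Z^{\rm seq})^+])$, we conclude that
$$\Gamma\Big(\prod_ju_j\Big)\le\sum_j\Gamma_j(u_j). \tag{13}$$

The $t$ largest of the $nJ$ coins can be taken to be the first $t_j$ coins of each stage $j$, where $\sum_jt_j=t$. By (13) and $\Gamma(1)=\sum_j\Gamma_j(1)$, their total size is
$$\frac1q\sum_j\big(\Gamma_j(1)-\Gamma_j(p^{t_j})\big)\le\frac{\Gamma(1)-\Gamma(p^t)}q=\ell_1+\dots+\ell_t.$$
This says that the sizes $(\ell_{j,i})$ are weakly submajorized by $(\ell_1,\dots,\ell_{nJ})$.

Every symmetric, convex, nondecreasing function preserves weak submajorization [7, Ch. 3]. The value of the game is such a function of the sizes. Symmetry is clear, and the other two properties hold for each strategy based on the observed successes and failures. We may therefore replace the sizes by $\ell_1,\dots,\ell_{nJ}$ without decreasing the value.

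**4° Passing to the limit.** By 1°, these coins are opened in the order $1,2,\dots$. Starting from $\mathbf z=0$, the process $|\mathbf z|+m_{\mathcal P}$ is a martingale until the $w$th success and is nonincreasing afterwards. By Jensen's inequality, the value is at most $E[(T^{(q)}-r)^+]$, where
$$T^{(q)}=\sum_{i=1}^w\ell_{\tau_i}+\Gamma(p^{\tau_w})$$
and $\tau_1<\tau_2<\cdots$ are the success times in an infinite sequence of trials. Optional stopping gives $E[T^{(q)}]=\Gamma(1)=m(x_0)$.

Combining the four parts, as $q\to0$ and $p^n\to0$,
$$y(r;x_0)\ge m(x_0)-E[(T^{(q)}-r)^+]-o(1)=E[\min\{r,T^{(q)}\}]-o(1).$$
Finally, $(p^{\tau_1},\dots,p^{\tau_w})$ converges in distribution to $(U_1,\dots,U_w)$. Since $Q$ is continuous almost everywhere, $T^{(q)}$ converges in distribution to $T_w(Q)$. $\square$

## Appendix C. Examples approaching the bounds

All weights are equal to $1$. For $\delta<\ell$, let $S(\ell)$ be exponential with mean $\ell$ with probability $q$, and exponential with mean $\delta$ otherwise. This distribution is DHR, and its mean remaining time never exceeds $\ell$.

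To *test* such a stage means to serve it until it completes or has received $\sqrt\delta$ units of service. As $\delta\to0$, the probability of surviving the test tends to $q$, and the mean remaining time of a survivor tends to $\ell$.

### C.1 Open version

The case $J=1$ is trivial, so let $n=\min\{w,J-1\}\ge1$. Take a single class. Stage $1$ is exponential with mean $1$, and stages $2,\dots,n+1$ are distributed as $S(1)$.

Let $M$ be the mean workload. It is the same for all policies, equals $E[\sum_im(X_i)]$, and tends to infinity as $\rho\to1$. A sequential job always has $m(x)\le1+n(q+\delta)$, so
$$H^{\rm seq}\ge\frac M{1+n(q+\delta)}.$$

The policy $\pi\in\Pi_n$ first tests stages $2,\dots,n+1$ of each job, and it serves stage $1$ last. A job is *long* if all $n$ stages survive. Its mean remaining time $\bar m$ then tends to $n+1$ as $\delta\to0$. Long jobs get low preemptive priority, all other work gets high priority, and each level is served in order of arrival.

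The high-priority work forms an M/G/1 queue whose load stays bounded away from $1$ as $\rho\to1$. Its mean queue length therefore stays bounded. All long jobs except at most one have mean remaining time $\bar m$. Hence
$$H^\pi\le M/\bar m+O(1).$$
Letting $\rho\to1$, then $\delta\to0$, and then $q\to0$ gives $H^{\rm seq}/H^\pi\to n+1$. For $n=1$, the policy $\pi$ is sequential for the reversed order.

If we omit the exponential stage and take $J$ copies of $S(1)$, the same argument gives the ratio $J$ for a policy in $\Pi_J$. In that example all fixed orders are equivalent.

### C.2 Closed version

Take $K$ identical jobs with $n$ stages. The stage with *label* $i$ is distributed as $S(p^{i-1})$, where $p=1-q$. The fixed order runs through the labels $n,n-1,\dots,1$.

While a sequential job is in the stage with label $i$,
$$m(x)\le p^{i-1}+\sum_{t<i}(qp^{t-1}+\delta)\le1+n\delta.$$
Let $L$ be the total work. The expected number of jobs at time $t$ is then at least $E[(L-t)^+]/(1+n\delta)$. Since $E[L]\ge K(1-p^n)$, integration over $t$ gives
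$$H^{\rm seq}\ge\frac{K^2(1-p^n)^2}{2(1+n\delta)}.$$

The policy $\pi\in\Pi_w$ first goes through all jobs. In each, it tests the labels $1,2,\dots$ until $w$ stages have survived or all have been tested. Let $T$ be the mean remaining time of a job after its tests. The jobs are then completed one at a time in increasing order of $T$, each beginning with its active stages and continuing in increasing order of label. With an independent copy $T'$,
$$H^\pi\le K^2n\sqrt\delta+K\,E[T]+\binom K2E[\min\{T,T'\}].$$

As $\delta\to0$ and then $n\to\infty$, the variable $T$ converges in distribution to $\sum_{i\le w}p^{\tau_i-1}+p^{\tau_w}$, with $\tau_i$ as in Appendix B. As $q\to0$, this converges in distribution to $D_w$. All these variables are at most $w+2$ once $n\delta\le1$.

Letting $K\to\infty$ first, we obtain $H^{\rm seq}/H^\pi\to c_w$. For $w=1$, the policy $\pi$ is again sequential for the reversed order.

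## References

[1] S. Aalto, Characterization of the Gittins index for sequential multistage jobs, arXiv preprint, March 2021

[2] S. Aalto, On the Gittins index for multistage jobs, Queueing Systems 102, 353–371, 2022

[3] D.B. Brown and J.E. Smith, Optimal sequential exploration: Bandits, clairvoyants, and wildcats, Operations Research 61, 644–665, 2013

[4] S. Chawla, D. Christou, A. Harlev, and Z. Scully, Combinatorial selection with costly information, arXiv:2412.03860, 2024

[5] J. Gittins, K. Glazebrook, and R. Weber, Multi-armed Bandit Allocation Indices, Second edition, Wiley, 2011

[6] J.-H. Kim and K.-Y. Chwa, Non-clairvoyant scheduling for weighted flow time, Information Processing Letters 87, 31–37, 2003

[7] A.W. Marshall, I. Olkin, and B.C. Arnold, Inequalities: Theory of Majorization and Its Applications, Second edition, Springer, 2011

[8] R. Motwani, S. Phillips, and E. Torng, Nonclairvoyant scheduling, Theoretical Computer Science 130, 17–47, 1994

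[9] M.D. Penrose and A.R. Wade, Random minimal directed spanning trees and Dickman-type distributions, Advances in Applied Probability 36, 691–714, 2004

[10] Z. Scully, G. Blelloch, M. Harchol-Balter, and A. Scheller-Wolf, Optimally scheduling jobs with multiple tasks, ACM SIGMETRICS Performance Evaluation Review 45, 2, 36–38, 2017

[11] Z. Scully and L. Doval, Local hedging approximately solves Pandora's box problems with nonobligatory inspection, arXiv:2410.19011, 2024

[12] Z. Scully and M. Harchol-Balter, The Gittins policy in the M/G/1 queue, arXiv:2111.10703, 2021

[13] Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf, Optimal scheduling and exact response time analysis for multistage jobs, arXiv:1805.06865, 2018

[14] R. Weber, On the Gittins index for multiarmed bandits, Annals of Applied Probability 2, 1024–1033, 1992

[15] P. Whittle, Multi-armed bandits and the Gittins index, Journal of the Royal Statistical Society B 42, 143–149, 1980

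[16] P. Whittle, Tax problems in the undiscounted case, Journal of Applied Probability 42, 754–765, 2005
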